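# SAME ERRORS, DIFFERENT GENERATOR: WHAT PATH–FREQUENCY PROFILES DETERMINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path–frequency membership inference audits a denoising generator through its error in each spatial-frequency band at each position on the noise–data path. We ask what this profile determines when it is known exactly for every image. The answer is governed by curl. Under a mild tail condition, the errors in a band determine the predictions in that band if and only if the predictor has no curl within it. The same condition decides whether splitting the band adds information. In particular, global error determines the band profile exactly when the predictor is a gradient field. We establish two consequences for privacy. First, a linear learner can generate a Gaussian population exactly and hold every band-energy attack at chance for any query budget, although one query identifies its members once a single band is halved. Second, any generator with curl in every band along its last two Euler steps has a smooth twin that copies an arbitrary training set with probability as close to one as desired. The twin has exactly the same expected error on every image, in every band, at every position.

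## 1 INTRODUCTION

A membership audit sees a generator through a small set of measurements. When the audit finds nothing, its value depends on which other generators would have produced the same measurements.

PaFMIA (Anonymous, 2027) refines the usual measurement, global prediction error, into a profile indexed by path position and frequency band. The refinement substantially strengthens attacks on rectified flow (RF). Its authors explain the gain by compression: global error is a weighted sum of band energies, and a sum can lose evidence. Each band energy is itself such a sum, so the explanation does not say where refinement should stop. We therefore ask: **when does the path–frequency profile determine the generator, and what can be hidden when it does not?**

We grant the auditor the exact noise-averaged profile of every image and call two predictors *twins* if their profiles coincide. Stein's identity turns this relation into one first-order differential equation per band. The equation is rigid when the predictor is a gradient in that band's coordinates. Any curl makes it flexible, because circulation around small circles can absorb the effect of a local modification exactly.

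The paper makes three contributions:

1. **Characterization.** Absence of within-band curl is necessary and sufficient for a band's errors to determine its predictions, or even the errors of one sub-band (Theorem 1). No architecture, data distribution, or symmetry is assumed.
2. **Separation.** Splitting one band can move membership inference from exact chance at every budget to vanishing error at one query (Theorem 2).
3. **Concealment.** Curl in every band allows a twin whose Euler sampler outputs any chosen images (Theorem 3).

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 PREDICTORS AND PROFILES

We use orthonormal DCT coordinates on $\mathbb R^d$. A *band* is a set $b$ of $d_b$ coordinates, and $y_b$ is the corresponding part of $y$. PaFMIA fixes a partition into bands. Global error corresponds to the single band $\{1,\dots,d\}$.

A *predictor* is a smooth map $v:\mathbb R^d\times[0,1)\to\mathbb R^d$ such that, for each $t$, $v(\cdot,t)$ and its first derivatives grow at most polynomially. For an image $x$ and noise $z\sim\mathcal N(0,I)$, the RF residual (Liu et al., 2023) is
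$$r_t(x,z)=v\big(tx+(1-t)z,\,t\big)-(x-z).$$
The measured band energies and their means are
$$E_{t,b}(x)=\frac1{Q_td_b}\sum_{q=1}^{Q_t}\|r_t(x,z_q)_b\|^2,\qquad \bar E_{t,b}(x)=\mathbb E\,E_{t,b}(x).\tag{1}$$
Noise draws may be shared across positions.

A *learner* maps a training set $D=(x_1,\dots,x_n)$ of i.i.d. examples to a predictor. The candidate is $x_1$ under membership and an independent draw otherwise.

### 2.2 TWINS AND WITHIN-BAND CURL

A predictor $\tilde v$ is a *twin of $v$ on $b$* if it has the same $\bar E_{t,b}(x)$ for all $x\in\mathbb R^d$ and $t\in(0,1)$. It is a *twin* if this holds on every band of the partition. Agreement on an open set of images, such as the interior of the pixel cube, is enough (Proposition A1).

The *within-band curl* and the score associated with $v$ are
$$\Omega_b=(\partial_iv_j-\partial_jv_i)_{i,j\in b},\qquad s(y,t)=\frac{tv(y,t)-y}{1-t}.\tag{2}$$

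We call $v$ *confining on $b$* if, for each $t\in(0,1)$ and each fixed value of the coordinates outside $b$,
$$\limsup_{\|y_b\|\to\infty}\ \langle s_b,y_b\rangle/\|y_b\|^2<0.$$
This holds if the velocity or the denoised image $y+(1-t)v$ is bounded at each position. It also holds for the exact predictor of Gaussian data. Some tail condition is needed for uniqueness: in one dimension, the scores $s\equiv1$ and $s\equiv-1$ give twins.

## 3 REVEALING AND HIDING MEMBERSHIP SIGNALS

### 3.1 CURL DECIDES WHAT A BAND DETERMINES

**Theorem 1.** *Let $v$ be confining on $b$. The following are equivalent.*

*(i) $\Omega_b\equiv0$.*

*(ii) Every twin $\tilde v$ of $v$ on $b$ satisfies $\tilde v_b=v_b$.*

*For any fixed sub-band $\emptyset\ne b'\subsetneq b$, both are also equivalent to:*

*(iii) Every twin of $v$ on $b$ is a twin on $b'$.*

*Moreover, let $v$ be any predictor with $\Omega_b(y_0,t_0)\neq0$, where $0<t_0<1$. Then the values $\tilde v_b(y_0,t_0)$ of its twins on $b$ are dense in $\mathbb R^b$. This remains true for twins that differ from $v$ only in band $b$ and only on a compact set.*

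Appendix A.3 gives the proof. Proposition B1 adds a sharp bound on the distance between twins in terms of the size of the curl.

**Where refinement stops.** Single-coefficient bands have no curl, so they determine every confining predictor. At the other extreme, global error determines a nontrivial band profile exactly when $v(\cdot,t)$ is a gradient at every position. In between, refinement adds information about the generator precisely when it splits a band that has curl.

**Ideal generators.** The exact predictor of a compactly supported distribution is a confining gradient field. Its global error at *one* position, as a function of the image, determines the score at that position, because Propositions A1 and B1 apply to each position separately. It therefore determines the distribution and the whole profile. Unconstrained networks, by contrast, are generally not gradients (Chao et al., 2023; Horvat & Pfister, 2024).

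### 3.2 ONE SPLIT CAN CARRY ALL THE MEMBERSHIP EVIDENCE

Theorem 1 concerns exact means. The next result shows that curl also matters for a single noisy measurement.

Let the data be centered Gaussian with independent coordinates and variance $\lambda_b>0$ on band $b$. With $\sigma_b^2=t^2\lambda_b+(1-t)^2$, the population velocity is $v_b^*=(t\lambda_b-(1-t))y_b/\sigma_b^2$.

Choose one band $b$ of size $2m$, write $\lambda,\sigma$ for its parameters, and divide it into halves $b_1,b_2$. Let $n\ge m$. Let $O$ be the orthogonal polar factor of $\sum_{k=1}^n x_{k,b_1}x_{k,b_2}^\top$, which is almost surely invertible. For $0<\beta\le1$, the learner returns $v^*$ outside $b$ and
$$v_b=v_b^*+\frac{\beta\sqrt\lambda}{\sigma^2}Jy_b,\qquad J=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix}.\tag{3}$$

**Theorem 2.** *The learner (3) has the following properties.*

*(a) Its exact flow generates the population distribution. At every position, its population error on $b$ is $1+\beta^2$ times the optimal error.*

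*(b) For any schedule and any sharing of noise draws, the candidate and its energies on the original bands have the same joint law under membership and nonmembership.*

*(c) With one query at $t=1/(1+\sqrt\lambda)$, thresholding $E_{t,b_1}-E_{t,b_2}$ gives false-positive and false-negative rates at most*
$$1296\,\frac{n}{\beta^2m^2}.$$

For $n=\lceil m^{3/2}\rceil$ and $\beta=m^{-1/8}$, the relative excess error and both attack errors tend to zero. Every test based on the candidate and the unsplit profile, including its global error, remains exactly at chance. Appendix A.4 gives the proof.

Curl is necessary for this behavior. Suppose a learner's mean profile does not depend on $D$, and one of its outputs is confining and curl-free within every band. By Theorem 1, the learner is constant.

### 3.3 A COPYING GENERATOR WITH AN UNCHANGED PROFILE

Fix a grid $0=t_0<\dots<t_N=1$ with $N\ge3$. The Euler sampler is
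$$Y_0\sim\mathcal N(0,I),\qquad Y_{k+1}=T_k(Y_k),\qquad T_k(y)=y+(t_{k+1}-t_k)v(y,t_k).$$
Let $\pi$ be the probability that $\Omega_b(Y_k,t_k)\ne0$ for every band $b$ at both $k=N-2$ and $k=N-1$.

**Theorem 3.** *For every predictor $v$, Borel map $F:\mathbb R^d\to\mathbb R^d$, and $\varepsilon>0$, there is a twin $\tilde v$ that agrees with $v$ outside a compact set and has the following properties. Its Euler sampler, started from the same noise, satisfies*
$$\mathbb P\big(\|\tilde Y_N-F(Y_{N-1})\|\le\varepsilon\big)\ge\pi-\varepsilon,\tag{4}$$
*and its residuals satisfy*
$$\sup_{x,t}\ \mathbb E_z\|\tilde r_t(x,z)-r_t(x,z)\|^2\le\varepsilon.\tag{5}$$

The proof (Appendix A.5) uses one step to gather samples near a fine lattice and the next to send each lattice point to its target.

**When $\pi=1$.** Suppose $v(\cdot,t_k)$ is real-analytic at every node, no $\det\nabla T_k$ vanishes identically, and no $\Omega_b(\cdot,t_k)$ vanishes identically at the last two nodes. Nontrivial analytic functions have null zero sets. Hence every $Y_k$ has a density, and $\pi=1$.

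**Consequence for audits.** Take such a $v$, trained without the private set $D$. Let $F(y)$ be the image in $D$ nearest to $T_{N-1}(y)$. With probability at least $1-\varepsilon$, the twin outputs a point within $\varepsilon$ of a private image. For small $\varepsilon$, rounding to pixel values gives an exact copy of a quantized image. Yet the twin's mean profile does not depend on $D$.

Finite-query measurements are also nearly unchanged. By (5) and the triangle inequality,
$$\mathbb E\Big(\tilde E_{t,b}^{1/2}-E_{t,b}^{1/2}\Big)^2\le\varepsilon/d_b$$
for every image and repeat count. Any fixed continuous readout, including PaFMIA's LR and MLP, therefore converges in probability to its value under $v$ as $\varepsilon\to0$.

### 3.4 THE ROLE OF THE SOLVER

Theorem 3 allows any finite number of steps $N\ge3$, but it does not extend to exact integration. In the Gaussian model, take $v=v^*+\beta(1-t)Ry$. Here $R$ is antisymmetric, block-diagonal, and nonzero on each band. Then $\pi=1$ for every $\beta\ne0$.

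Under exact integration, however, every twin with a complete flow stays within total variation $O(\beta^2)$ of the population path (Proposition E1). The same profile can thus certify the differential equation while permitting its Euler sampler to copy.

## 4 RELATED WORK

**Membership inference from residuals.** Sesmat et al. (2026) study error along the RF path, and Lian et al. (2026) filter residuals by frequency. Anonymous (2027) combines the two dimensions. That paper gives a likelihood-ratio criterion for lossless compression. It also gives a Gamma model in which aggregation loses power at some false-positive rate. Theorem 1 gives a criterion on the predictor itself, and Theorem 2 attains the largest possible loss in an RF. The signal in Theorem 2 is a correlation with an empirical moment, as in tracing attacks (Dwork et al., 2015).

**Estimators with equal risk.** The closest mathematical work is by DasGupta & Strawderman (1997). They use Riccati equations to find normal-mean estimators with a given risk, in one dimension and under spherical symmetry. Such estimators are gradient fields, so curl plays no part there. Theorem 1 needs no symmetry and treats componentwise risks.

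The reduction to a differential expression is due to Stein (1981). Uniqueness for gradients follows the argument familiar from admissibility and score matching (Brown, 1971; Hyvärinen, 2005). The one-dimensional expression is the Miura map, whose fibers are described by McKean & Scovel (1986) for periodic functions and by Kappeler et al. (2005) on the line. We use periodic Riccati equations as a tool to prove the converse: any curl destroys uniqueness.

**Invisible modifications.** Horvat & Pfister (2024) and Khelifa et al. (2026) study perturbations that preserve the generated distribution while changing the error. Our twins do the reverse. Li et al. (2024) and Zhou (2026) show that small score error need not control a discretized sampler, and our lattice step borrows the rounding idea of Li et al. Song et al. (2017) hide training data through malicious training, and Che et al. (2026) separate extraction from loss-based audits. Theorem 3 preserves every band error exactly on every input, and Theorem 1 identifies the obstruction to doing so. Prescribing derivatives on the interiors of small cubes follows Alberti (1991).

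## 5 DISCUSSION

Theorem 1 is an identifiability statement. It uses exact errors on an open set of images and supplies no query-efficient reconstruction. Bands can therefore help with an individual candidate even when the predictor is a gradient.

The learners in Theorems 2 and 3 are constructed, and we do not claim that ordinary training produces them. The copying twin varies on very small scales, and we do not bound the size of a network that represents it. An auditor who draws samples would see the copies. The results delimit what residual energies alone can certify about an untrusted generator. We report no experiments.

## 6 CONCLUSION

For confining predictors, a path–frequency profile determines the generator exactly when no band contains curl. The freedom left by curl can hold all of a learner's membership evidence, or a sampler that reproduces its training set.

## A MATHEMATICAL ANALYSIS

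Sections A.1–A.3 prove the characterization, Section A.4 proves the separation, and Sections A.5–A.6 treat sampling. We write $\omega_{ij}=\partial_is_j-\partial_js_i$, so that $\omega_b=\frac t{1-t}\Omega_b$.

### A.1 THE PROFILE AS A DIFFERENTIAL EXPRESSION

Define
$$V_b[s]=\sum_{i\in b}\big(s_i^2+2\partial_is_i\big).$$
This expression involves only the components of $s$ in $b$. Different bands can therefore be modified independently.

**Proposition A1. Equal errors mean equal potentials**

*Fix $t\in(0,1)$. Two predictors have equal $\bar E_{t,b}$ on a nonempty open set of images if and only if $V_b[\tilde s]=V_b[s]$ on $\mathbb R^d$ at that position. In that case their errors agree on all images.*

**Proof.** By (2), $t\,r_t=(1-t)s+z$. Gaussian integration by parts gives
$$t^2d_b\bar E_{t,b}(x)=d_b+(1-t)^2\,\mathbb E_zV_b[s]\big(tx+(1-t)z,t\big).$$
Equal potentials thus give equal errors.

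Conversely, $f=V_b[\tilde s]-V_b[s]$ is continuous and polynomially bounded. Its Gaussian convolution is real-analytic, so it vanishes everywhere if it vanishes on an open set. The Fourier transform of a Gaussian has no zeros. Hence $\hat f=0$ as a distribution, and $f=0$. □

### A.2 RIGIDITY

Fix $t$ and the coordinates outside $b$. In this section, regard $s_b$ as a field $s$ on $\mathbb R^b$. Put
$$\phi(y)=\int_0^1\langle s(\tau y),y\rangle\,d\tau,\qquad q=e^\phi.$$
Confinement gives $q$ Gaussian tails.

**Proposition B1. Curl bounds the distance between twins**

*Suppose $\|\Omega_b\|_{\rm op}\le\kappa$ on this slice. Every twin on $b$ satisfies*
$$\int\|\tilde v_b-v_b\|^2q\,dy\le\kappa^2\int\|y\|^2q\,dy,$$
*and equality can occur with $\kappa>0$.*

**Proof.** Let $w=s-\nabla\phi$. Differentiate $\phi$ and use $s_i(y)=\int_0^1\frac d{d\tau}[\tau s_i(\tau y)]\,d\tau$ to obtain
$$w_i(y)=\int_0^1\tau\sum_j\omega_{ji}(\tau y)\,y_j\,d\tau.$$
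Thus $\|w(y)\|\le\frac{t}{1-t}\cdot\frac\kappa2\|y\|$.

For $u=\tilde s-s$, Proposition A1 gives
$$\|u\|^2+2\langle w,u\rangle+2q^{-1}\operatorname{div}(qu)=0.\tag{B1}$$
Take a compactly supported cutoff $0\le\chi\le1$ that equals one on the ball of radius $\ell$ and has $\|\nabla\chi\|\le2/\ell$. Multiply (B1) by $\chi^2q$ and integrate by parts. Cauchy–Schwarz gives
$$\|\chi u\|_{L^2(q)}\le2\|w\|_{L^2(q)}+4\|\nabla\chi\|_{L^2(q)}.$$
Let $\ell\to\infty$ and use $\tilde v-v=\frac{1-t}tu$.

For equality, take $s=-y+\beta Jy$ and $\tilde s=-y-\beta Jy$ with $J$ orthogonal and antisymmetric. Their potentials agree, $\|u\|=2\beta\|y\|$, and $\|\omega_b\|_{\rm op}=2\beta$. □

### A.3 CONSTRUCTING TWINS

For a function or field $f$ on $\mathbb R^d\times(0,1)$, put
$$[f]=\sup_\Gamma\int_\Gamma|f|\,d\ell.$$
The supremum runs over circles of radius at most one that lie, at a fixed $t$, in a translate of a coordinate plane. Thus $[f]\le2\pi\|f\|_\infty$, where $\pi$ is here the circle constant.

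Such a circle meets an axis-parallel cube of side $\rho$ in length at most $4\rho$. Indeed, the intersection lies on the boundary of a convex subset of a square of side $\rho$.

**Proposition C1. Circulation absorbs a small defect exactly**

*Let $K\subset\mathbb R^d\times(0,1)$ be compact, with $\omega_b\neq0$ on $K$. There are $\eta,C>0$ with the following property. Let $u$ be a smooth $\mathbb R^b$-valued field supported in $K$, and put $W=V_b[s+u]-V_b[s]$. If $[u]+[W]\le\eta$, there is a smooth, compactly supported $\mathbb R^b$-valued field $c$ such that*
$$V_b[s+u+c]=V_b[s],\qquad\|c\|_\infty\le C[W].$$
*Moreover, $c(\cdot,t)=0$ whenever $u(\cdot,t)=0$.*

**Proof.** *Covering by rings.* At each point of $K$, some $\omega_{ij}$ with $i,j\in b$ is nonzero. Choose a circle of radius less than one through that point, parallel to the $(i,j)$-plane, that bounds a disc on which $\omega_{ij}\ne0$. By Green's theorem, $s$ has nonzero circulation around it.

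Thicken the circle to a *ring*: the product of a thin open annulus with a small open box in the remaining coordinates and $t$. By continuity and compactness, finitely many relatively compact rings $\mathcal N_1,\dots,\mathcal N_M$ cover $K$, and all their concentric circles have circulation at least some $\gamma>0$ in absolute value. Choose smooth $0\le\chi_k\le1$, compactly supported in $\mathcal N_k$, with $\sum_k\chi_k=1$ on $K$.

*Reduction to an ordinary differential equation.* Let $\tau_k$ be the unit tangent field of the circles in $\mathcal N_k$. It is divergence-free. Starting from $s^0=s+u$, we construct $s^k=s^{k-1}+a_k\tau_k$ so that
$$V_b[s^k]=V_b[s^{k-1}]-\chi_kW.$$
Write $p=\langle s^{k-1},\tau_k\rangle$, and let a prime denote the arclength derivative. On each circle $\Gamma$, the requirement is
$$2a_k'+2pa_k+a_k^2=-\chi_kW.\tag{C1}$$

*Solution on one circle.* Assume inductively that $[s^{k-1}-s]\le\gamma/2$. Then $P=\oint p$ satisfies $|P|\ge\gamma/2$. Also, $\oint|p|$ is bounded by a constant depending only on $s$ and the rings. The equation $a'+pa=f$ has the periodic solution
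$$Gf(\ell)=\frac1{e^P-1}\int_\ell^{\ell+|\Gamma|}\exp\Big(\int_\ell^{\ell'}p\Big)f(\ell')\,d\ell',$$
and $\|Gf\|_\infty\le C_0\oint|f|$ with a uniform constant $C_0$.

The map $a\mapsto-\frac12G(\chi_kW+a^2)$ is $\frac12$-Lipschitz on the sup-norm ball of radius $R_0=(4\pi C_0)^{-1}$. If $C_0[W]\le R_0/2$, it maps both this ball and the ball of radius $C_0[W]$ into themselves. Its unique fixed point $a_k$ solves (C1) and satisfies $\|a_k\|_\infty\le C_0[W]$.

*Regularity.* Parametrize circles by angle. The fixed-point map is smooth in $a\in C(S^1)$ and in the parameters of the circle, and its derivative in $a$ has norm at most $\frac12$. The implicit function theorem gives smooth dependence on those parameters. Equation (C1) then gives joint smoothness. On circles where $\chi_kW=0$, the fixed point is zero. Hence $a_k\tau_k$ extends smoothly by zero outside $\mathcal N_k$, and it vanishes whenever $u(\cdot,t)=0$.

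*Closing the induction.* We have $[s^k-s]\le[u]+2\pi MC_0[W]$, which is at most $\gamma/2$ for small $\eta$. Since $W$ is supported in $K$, the field $c=\sum_ka_k\tau_k$ has the required properties. □

We next produce perturbations with small defect. For a smooth antisymmetric array $(\Psi_{ij})_{i,j\in b}$, set
$$u_i=\sum_{j\in b}(\partial_j+s_j)\Psi_{ij}.\tag{C2}$$
The commutator of $\partial_i+s_i$ and $\partial_j+s_j$ is $\omega_{ij}$. Therefore
$$W=\|u\|^2+2\sum_{i\in b}(\partial_i+s_i)u_i=\|u\|^2+2\sum_{i<j}\omega_{ij}\Psi_{ij}.\tag{C3}$$
In particular, the defect contains no derivative of $u$.

Fix $\theta\in(0,1)$. The *core* of a cube is the concentric cube scaled by $\theta$.

**Proposition C2. Twins can be steered on small cubes**

*Fix $t_*\in(0,1)$, an open interval $I\ni t_*$, and a compact $A\subset\mathbb R^d$ on which $\Omega_b(\cdot,t_*)\ne0$. There are $\eta,C>0$ with the following property.*

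*Take finitely many axis-parallel cubes $B$ of side $\rho\le\eta$, with disjoint interiors, contained in the $\eta$-neighborhood of $A$. Let $\mathcal U$ be their union and put $\mu=[\mathbf 1_{\mathcal U}]$. Assign to each cube a vector $a_B\in\mathbb R^b$ of norm at most $\alpha$, and suppose $\mu(\alpha+\alpha^2)\le\eta$.*

*Then there is a twin $\tilde v$ that differs from $v$ only in band $b$ and only on a compact subset of $\mathbb R^d\times I$. With $\Delta=\mu\alpha^2+\rho\alpha$, it satisfies*
$$\|\tilde v-v-a_B\|\le C\Delta\quad\text{on the core of }B\text{ at }t_*,$$
$$\|\tilde v-v\|\le C(\alpha\mathbf 1_{\mathcal U}+\Delta)\quad\text{everywhere}.$$

**Proof.** Choose a compact neighborhood $K$ of $A\times\{t_*\}$ inside $\{\omega_b\ne0\}$. Choose a cutoff $0\le\chi(t)\le1$ with $\chi(t_*)=1$ and sufficiently small support in $I$. For small $\eta$, all fields below are supported in $K$. Fix $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ equal to one near $[-\frac\theta2,\frac\theta2]^d$.

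On a cube $B$, let $\xi$ be the displacement from its center and let $a=\frac{t_*}{1-t_*}a_B$. Nonzero curl forces $d_b\ge2$, so we may define
$$\Psi_{ij}=\chi(t)\,\zeta(\xi/\rho)\,\frac{a_i\xi_j-a_j\xi_i}{d_b-1}.$$
Sum over the cubes and define $u$ by (C2). Then $|\Psi_{ij}|\le C\rho\alpha$ and $\|u\|\le C\alpha\mathbf 1_{\mathcal U}$. Since
$$\sum_{j\in b}\partial_j(a_i\xi_j-a_j\xi_i)=(d_b-1)a_i,$$
we have $u=a+O(\rho\alpha)$ on the core at $t_*$.

By (C3), $[u]\le C\mu\alpha$ and $[W]\le C\mu(\alpha^2+\rho\alpha)$. For small $\eta$, Proposition C1 applies and gives $\|c\|_\infty\le C\Delta$. Set $\tilde v=v+\frac{1-t}t(u+c)$ and apply Proposition A1. □

**Proof of Theorem 1.** Proposition B1 with $\kappa=0$ gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

Suppose $\Omega_b(y_0,t_0)\ne0$. Apply Proposition C2 to one cube centered at $y_0$, with any fixed $a_B$. Since $\mu\le4\rho$, we get $\tilde v(y_0,t_0)\to v(y_0,t_0)+a_B$ as $\rho\to0$. This proves the density statement and (ii)⇒(i).

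It remains to show that (iii) fails at such a point. Choose $i\in b'$, $j\in b\setminus b'$, and $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ with $\psi=\partial_i\partial_j\zeta\not\equiv0$. With a time cutoff $\chi$ as above, let the only nonzero entries of $\Psi$ be
$$\Psi_{ij}=-\Psi_{ji}=\rho\,\chi(t)\,\zeta\big((y-y_0)/\rho\big).$$
Then $u$ is bounded and $[u]+[W]=O(\rho)$. Proposition C1 gives a twin $\tilde s=s+u+c$ on $b$ with $\|c\|_\infty=O(\rho)$.

At $t_0$, the $b'$-part of $\tilde s-s$ is $(\partial_j\zeta)((y-y_0)/\rho)\,e_i+O(\rho)$. Integrating the divergence term by parts gives
$$\int\psi\Big(\frac{y-y_0}\rho\Big)\big(V_{b'}[\tilde s]-V_{b'}[s]\big)\,dy=2\rho^{d-1}\int\psi^2+O(\rho^d).$$
This is nonzero for small $\rho$. By Proposition A1, $\tilde v$ is not a twin on $b'$. □

### A.4 THE GAUSSIAN SEPARATION

Let $X_1,X_2\in\mathbb R^{n\times m}$ contain the two halves of the training examples in band $b$, divided by $\sqrt\lambda$. Their entries are independent standard Gaussians, and $O$ is the polar factor of $M=X_1^\top X_2$. For the candidate, write $\xi=(\xi_1,\xi_2)=x_b/\sqrt\lambda$ and $\Xi=\xi_1^\top O\xi_2$.

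**Proposition D1. The polar factor traces its training examples**

*For a nonmember, $\mathbb E\Xi=0$ and $\operatorname{Var}\Xi=m$. For a member,*
$$\mathbb E\Xi\ge\frac{m^{3/2}}{3\sqrt n},\qquad\operatorname{Var}\Xi\le8m.$$

**Proof.** The nonmember claim follows from independence. For a member, $\Xi=H_{11}$, where $H=X_1OX_2^\top$ has trace $\|M\|_*$, the nuclear norm. A common left rotation of $X_1$ and $X_2$ preserves both their law and $M$. Hence $\Xi$ has the law of $u^\top Hu$, with $u$ independent and uniform on the unit sphere. Its conditional mean is $\|M\|_*/n$, and its conditional variance is at most $2\|H\|_F^2/n^2$.

Since $\|H\|_F^2\le\|X_1^\top X_1\|_F\|X_2^\top X_2\|_F$, we have
$$\mathbb E\|H\|_F^2\le nm(n+m+1)\le3n^2m.$$
The gradient of $\|M\|_*$ in $(X_1,X_2)$ is $(X_2O^\top,X_1O)$ almost everywhere. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\|M\|_*\le2nm$. Thus $\operatorname{Var}\Xi\le6m+2m/n\le8m$.

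Let $\nu_k$ be the singular values of $M$. Then $\mathbb E\sum\nu_k^2=nm^2$. Conditioning on $L=X_2X_2^\top$ gives
$$\mathbb E\sum\nu_k^4=m\,\mathbb E(\operatorname{tr}L)^2+m(m+1)\,\mathbb E\operatorname{tr}L^2=nm^2\big[nm+2+(m+1)(n+m+1)\big]\le9n^2m^3.$$
By Hölder's inequality,
$$\mathbb E\|M\|_*\ge\frac{(\mathbb E\sum\nu_k^2)^{3/2}}{(\mathbb E\sum\nu_k^4)^{1/2}}\ge\frac{\sqrt n\,m^{3/2}}3.\qquad\square$$

**Proof of Theorem 2.** We restrict all vectors to $b$, since the other bands do not depend on $D$. Put
$$g=\frac{t\sqrt\lambda\,\xi+(1-t)z}\sigma,\qquad e=\frac{t\sqrt\lambda\,z-(1-t)\xi}\sigma.$$
Under either hypothesis, $g$ and $e$ are independent standard Gaussian vectors. Substitution in (3) gives
$$r_t=\frac{\sqrt\lambda}\sigma(e+\beta Jg).\tag{D1}$$

*(a)* For a fresh example, $(e,g)$ is independent of $J$, so (D1) gives the factor $1+\beta^2$. The flow solves $\dot y=(\dot\sigma/\sigma)y+\beta\sqrt\lambda\,\sigma^{-2}Jy$. Its endpoint is a rotation of $\sqrt\lambda\,y_0$ and has law $\mathcal N(0,\lambda I)$.

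*(b)* Condition on $(x,D)$ and fix an orthogonal antisymmetric matrix $J_0$. Complete $f_1=\xi/\|\xi\|$ to orthonormal bases
$$(f_1,Jf_1,f_2,Jf_2,\dots)\quad\text{and}\quad(f_1,J_0f_1,f_2',J_0f_2',\dots).$$
The orthogonal map $R$ from the first basis to the second satisfies $R\xi=\xi$ and $RJ=J_0R$. By (D1),
$$r_t^{J_0}(x,Rz)=R\,r_t^J(x,z)\qquad\text{for all }t,z.$$
Applying $R$ to every noise draw preserves their joint law. Hence the conditional law of the whole array of energies does not depend on $D$. The candidate has the same marginal law under both hypotheses, which proves (b).

*(c)* At the stated position, $g=(z+\xi)/\sqrt2$ and $e=(z-\xi)/\sqrt2$. The score $S=\frac{m\sigma^2}\lambda(E_{t,b_1}-E_{t,b_2})$ equals
$$\big(\|e_1\|^2-\|e_2\|^2\big)+\beta^2\big(\|g_2\|^2-\|g_1\|^2\big)+2\beta z_1^\top Oz_2-2\beta\,\Xi.$$
Under either hypothesis, the first three terms are centered and each has standard deviation at most $2\sqrt m$. By Proposition D1, $S$ has standard deviation at most $(6+2\sqrt8)\sqrt m\le12\sqrt m$.

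Put $h=\beta m^{3/2}/(3\sqrt n)$. The mean of $S$ is zero for nonmembers and at most $-2h$ for members. Declare membership when $S<-h$. Chebyshev's inequality bounds both errors by $144m/h^2=1296n/(\beta^2m^2)$. □

### A.5 THE COPYING TWIN

**Proof of Theorem 3.** We may assume that the probability $\pi$ exceeds $\varepsilon$; otherwise take $\tilde v=v$. Write $Y=Y_{N-2}$, $T=T_{N-2}$, and $T'=T_{N-1}$, with step sizes $h$ and $h'$.

By inner regularity and Lusin's theorem, there is a compact set $A$ such that:

- $\mathbb P(Y\in A)\ge\pi-\varepsilon/2$;
- every $\Omega_b$ is nonzero on $A\times\{t_{N-2}\}$ and on $T(A)\times\{t_{N-1}\}$;
- $F$ is continuous on $T(A)$.

Choose $\theta$ with $\theta^d\ge1-\varepsilon/2$. Choose disjoint intervals around $t_{N-2}$ and $t_{N-1}$ whose closures lie in $(0,1)$ and contain no other node. We make one modification in each interval, applying Proposition C2 separately to every band. Constants below do not depend on the small parameter $\delta$.

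*Gathering.* Tile $\mathbb R^d$ by cubes of side $\delta^2$. Under a uniformly random shift of the tiling, each point lies in a core with probability $\theta^d$. Fix a shift for which $Y$ lies in a core with probability at least $\theta^d$.

For each cube $B$ meeting $A$, choose $y_B\in B\cap A$ and a nearest point $g_B\in\delta\mathbb Z^d$ to $T(y_B)$. Set
$$a_B=\frac{g_B-T(y_B)}h.$$
Here $\rho=\delta^2$, $\alpha=O(\delta)$, and $\mu=O(1)$. Proposition C2 applies for small $\delta$, with $\Delta=O(\delta^2)$. The modified step therefore satisfies
$$\|\tilde T(y)-g_B\|\le C_1\delta^2\qquad\text{on the core of }B.\tag{6}$$

*Dispatching.* For each lattice point $g$ that occurs, choose a cube $B$ with $g_B=g$ and put $p_g=T(y_B)\in T(A)$. Center at $g$ a cube of side $\rho=2C_1\delta^2/\theta$, and assign it the vector
$$\frac{F(p_g)-T'(g)}{h'}.$$
These vectors are uniformly bounded, and the cubes lie within $O(\delta)$ of $T(A)$. For small $\delta$, the cubes are $\delta/2$-separated. A circle of radius at most one thus meets $O(1/\delta)$ of them, each in length at most $4\rho$. Hence $\mu=O(\delta)$.

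Proposition C2 applies with $\Delta=O(\delta)$. On the core of the cube centered at $g$,
$$\tilde T'(y)=F(p_g)+O(\delta).\tag{7}$$

*The output.* The two modifications have disjoint time supports, so together they define a twin. Earlier steps are unchanged. With probability at least $\pi-\varepsilon$, $Y$ belongs to $A$ and to the core of some first-stage cube $B$.

On this event, (6) places $\tilde Y_{N-1}$ in the core centered at $g=g_B$, and (7) gives $\tilde Y_N=F(p_g)+O(\delta)$. Both $p_g$ and $Y_{N-1}=T(Y)$ lie in $T(A)$ and within $O(\delta)$ of $g$. Uniform continuity of $F$ on $T(A)$ proves (4) for small $\delta$.

*The residuals.* Proposition C2 gives $\|\tilde v-v\|\le C\delta+C\mathbf 1_{\mathcal U}$, where $\mathcal U$ is the union of the second-stage cubes. There are $O(\delta^{-d})$ such cubes, so $\mathcal U$ has volume $O(\delta^d)$. At the modified positions, the density of $tx+(1-t)z$ is bounded uniformly in $x$. The left side of (5) is therefore $O(\delta^2+\delta^d)$. □

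### A.6 EXACT INTEGRATION

**Proposition E1. Twins of a nearly self-consistent flow generate nearby laws**

*Let $v$ and $\tilde v$ be twins for global error whose flows are diffeomorphisms of $\mathbb R^d$ up to time $T<1$. Let $p_t$ and $\tilde p_t$ be their densities, started from $\mathcal N(0,I)$. Then*
$$\operatorname{TV}(p_T,\tilde p_T)\le\int_0^T\frac{1-t}{2t}\,\mathbb E_{p_t}\|s-\nabla\log p_t\|^2\,dt.$$

**Proof.** Put $u=\tilde s-s$ and $w=s-\nabla\log p_t$. Identity (B1) holds with $q=p_t$. Completing the square gives
$$\operatorname{div}(p_tu)\le\tfrac12p_t\|w\|^2.$$
Let $\Phi_t$ be the flow of $\tilde v$, and set $f_t=(p_t\circ\Phi_t)\det\nabla\Phi_t$. The continuity equation for $p_t$ gives
$$\partial_tf_t=\frac{1-t}t\,\big(\operatorname{div}(p_tu)\circ\Phi_t\big)\det\nabla\Phi_t.$$
The corresponding pullback of $\tilde p_t$ is constant and equals $f_0$. Thus $\operatorname{TV}(p_T,\tilde p_T)=\int(f_T-f_0)_+$. Integrate the bound on $\partial_tf_t$ and change variables. □

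In the example of Section 3.4, the rotation preserves the population marginals and $w=\beta tRy$. The bound is therefore $O(\beta^2)$, uniformly in $T$.
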